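# The cost of controlling inexact steps by the constraint violation in equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact secant methods of Wang, Cai and Zhu bound the residual of each step by a fraction of the constraint violation. We determine what it costs a deterministic matrix-free method to reduce the linearized violation by a factor $t$ at every step. We count objective evaluations, derivative evaluations and Jacobian–vector products, in the worst case over all dimensions. The constraints are affine with condition number $\chi$, and the method takes unit steps with one derivative evaluation each. For strongly convex objectives with condition number $\kappa$ there is a sharp threshold $\rho=1-\kappa^{-1/2}$. With $K=\ln\varepsilon/\ln\rho$, accuracy $\varepsilon$ costs $\Theta(K)$ if $t\ge\rho$, and

$$\frac{\ln(\rho/t)}{\ln\frac{\chi+1}{\chi-1}}\,K^2+O(K\ln K)$$

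if $t<\rho$. The growth remains quadratic if violations below $\varepsilon$ are always accepted. For nonconvex objectives with Lipschitz gradient, every $t\in(0,1)$ raises the cost from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-4})$. The lower bounds hold for every inner solver, warm start and Hessian approximation.

**Keywords:** constrained optimization; inexact method; secant method; forcing term; oracle complexity.

**AMS Classification:** 90C30, 90C60, 65K05.

## 1 Introduction

This paper concerns the work needed to solve

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, when $A(x)=\nabla c(x)$ is available only through products with vectors.

Forcing terms were introduced for Newton's method by Dembo, Eisenstat and Steihaug [3], and Byrd, Curtis and Nocedal [1] developed inexact SQP methods for large problems of the form (1.1). Wang, Cai and Zhu [17] combined inexact steps with the secant methods of Fontecilla [6] and the line search filter of Wächter and Biegler [16]. Their step $d_k=u_k+v_k$ has a horizontal and a vertical part. The horizontal part comes from a linear system with a secant matrix $W_k$, whose residual must satisfy

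$$\|r_k\|\le\eta_k\|c_k\|,\qquad \eta_k\le t<\frac{1-\gamma_h}{1+\gamma_h}, \tag{1.2}$$

where $\gamma_h$ is the filter margin. In four of their six variants $c_k+A_k^Td_k=0$, and in the other two this vector equals $A_k^TW_k^{-1}r_k$. Their local analysis (see (4.24) in [17]) uses the inequality

$$\|c_k+A_k^Td_k\|\le\eta_k\|c_k\|. \tag{1.3}$$

It follows from (1.2) when $\|A_k^TW_k^{-1}\|\le1$, and otherwise after rescaling $\eta_k$.

The methods of [17] still apply a pseudo-inverse of $A_k^T$ exactly. The natural improvement for large problems is to do all the linear algebra inexactly, subject to (1.3). We ask how cheap such a method can be.

Lower bounds for affine constraints were proved by Ouyang and Xu [10], and by Salim, Condat, Kovalev and Richtárik [11], who build on Scaman et al. [12]. Let $\kappa$ be the condition number of a strongly convex $f$, and let $\chi$ be that of $A$. It is shown in [11] that $\Theta(\chi\sqrt\kappa\ln(1/\varepsilon))$ products are necessary and sufficient for linear span methods. A single linear system needs $\Omega(\chi\ln(1/\varepsilon))$ products, even with randomization; see Shamir [13]. These bounds do not involve a forcing test.

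It is well known that small forcing terms can waste inner iterations [5], and a second logarithm appears in some upper bounds (see Table 1 of [11]). However, adding up the costs of separate solves does not give a lower bound. The matrix may be the same in every iteration, so a method can recycle all its earlier products, and one product can serve several systems. To our knowledge, no lower bound that accounts for (1.3) was known.

We prove such bounds for all deterministic methods, and match them by an algorithm. The bounds are worst cases over all dimensions, for affine constraints, unit steps and one derivative evaluation per step. For nonconvex objectives, any fixed forcing term $t\in(0,1)$ squares the complexity. For strongly convex objectives, it squares the complexity exactly when $t<1-\kappa^{-1/2}$, and we find the leading constant. As $\kappa$ and $\chi$ become large, the leading term behaves like

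$$\tfrac12\,\chi\,\kappa\,\ln(1/t)\,\ln^2(1/\varepsilon),$$

against $\chi\sqrt\kappa\ln(1/\varepsilon)$ without the test. Geometrically decreasing forcing terms cube the complexity. The lower bounds extend to two derivative evaluations per iteration and to step sizes bounded away from zero, with a correspondingly changed threshold.

The lower bounds use the resisting oracle of Nemirovsky and Yudin [8]. They also use objectives that reveal a new variable only after the previous one has moved a definite distance, an idea of Woodworth and Srebro [18] and Carmon et al. [2]. We attach a chain of constraints to each such variable, so that a nearly feasible method must explore the chains one after another. To locate the threshold, we give a version of the optimal hard function of Drori and Taylor [4] that reveals its variables in this way. The matching algorithm is an inexact form of the triple momentum method of Van Scoy, Freeman and Lynch [15].

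Section 2 gives the model and the algorithm. Nonconvex problems are treated in Section 3 and strongly convex problems in Section 4. Section 5 applies the bounds to the secant methods.

## 2 Model and algorithm

We write $\|\cdot\|$ for the Euclidean norm, $g=\nabla f$, $h=\|c\|$ and $\ln_+a=\max\{\ln a,0\}$. From now on the constraints are affine:

$$c(x)=c_0+A^Tx,\qquad \|c_0\|=1,\qquad I\preceq A^TA\preceq\chi^2I, \tag{2.1}$$

with $\chi>1$. Put $\sigma=(\chi-1)/(\chi+1)$. Let $P$ be the orthogonal projection onto the null space of $A^T$, and let $Q=I-P$. Then $\|Qx\|\le\|A^Tx\|$, so the distance from $x$ to the feasible set is at most $h(x)$.

A *method* is a deterministic procedure that knows $c_0$, the dimensions, the constants of the problem class and the accuracy $\varepsilon$. It obtains further information through three kinds of *calls*:

- a value call returns $f(x)$;
- a derivative call returns $g(x)$ and all higher derivatives of $f$ that exist at $x$;
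- a product returns $A^Tx$ or $Ay$ for a submitted vector.

All other computation is exact and free. The derivative calls are made at points $x_0=0,x_1,x_2,\dots$, and we put $d_k=x_{k+1}-x_k$. Since $c$ is affine, (1.3) reads

$$h_{k+1}\le\eta_kh_k. \tag{2.2}$$

Value calls and products are not restricted.

A method *solves* a class if it returns an $\varepsilon$-solution of every problem in the class within a number of calls that is bounded over the whole class, in all dimensions. For prescribed $\eta_k$, let $T(\varepsilon)$ be the smallest such bound among methods that obey (2.2).

The upper bounds use $\hat u_0=0$ and, for $k\ge1$, one of the directions

$$\hat u_k=-g_k, \tag{2.3a}$$

$$\hat u_k=\frac{\rho^2d_{k-1}-(2+\rho)g_k+\rho^2g_{k-1}}{2-\rho}, \tag{2.3b}$$

where $\rho=1-\kappa^{-1/2}$. The second is the triple momentum recursion. Let $R_l(\lambda)=1-\lambda S_l(\lambda)$ be the Chebyshev polynomial of degree $l$ for $[1,\chi^2]$, normalized by $R_l(0)=1$. It satisfies $|R_l|\le2\sigma^l$ on that interval.

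**Algorithm B**

1. Choose $N$ and $\tau_1,\dots,\tau_N\in(0,1]$. Compute $Ac_0$ and $A^TAc_0$. Set $x_0=0$, $w_{-1}=0$ and $k=0$.
2. Evaluate $g_k$ and form $\hat u_k$. Set $\tilde x=x_k+\hat u_k+w_{k-1}$ and compute $\tilde c_k=c(\tilde x)$.
3. Let $l=\lceil\ln_+(2\|\tilde c_k\|/\tau_{k+1})/\ln(1/\sigma)\rceil$. Compute $x'=\tilde x-AS_l(A^TA)\tilde c_k$ and $c(x')$.
4. Find $a\ge0$ with $\|c(x')+aA^TAc_0\|=\tau_{k+1}$. Set $x_{k+1}=x'+aAc_0$.
5. Set $w_k=d_k-\hat u_k$ and $k:=k+1$. If $k<N$, go to Step 2.

**Remark 1.** The vector $w_{k-1}$ is a warm start for the correction in the range of $A$. Step 4 keeps the violation from becoming smaller than intended, which would tighten all later tests.

**Lemma 2.1.** Algorithm B gives $h_{k+1}=\tau_{k+1}$ and $Pd_k=P\hat u_k$ for $0\le k<N$, as well as $\|x_1\|\le2$ and

$$\tilde c_k=2c_k-c_{k-1}+A^T(\hat u_k-\hat u_{k-1})\qquad(k\ge1). \tag{2.4}$$

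Its number of calls is at most

$$2+4N+\frac{2}{\ln(1/\sigma)}\sum_{k=0}^{N-1}\ln_+\frac{2\|\tilde c_k\|}{\tau_{k+1}}. \tag{2.5}$$

**Proof.** We have $c(x')=R_l(A^TA)\tilde c_k$, so $\|c(x')\|\le\tau_{k+1}$. Since $A^TAc_0\ne0$, the number $a$ in Step 4 exists. The differences $w_k-w_{k-1}=x_{k+1}-\tilde x$ lie in the range of $A$, so $Pd_k=P\hat u_k$. In particular $Px_1=0$, and hence $\|x_1\|\le\|c_1-c_0\|\le2$.

For $k\ge1$ we have $\tilde x=x_k+d_{k-1}+\hat u_k-\hat u_{k-1}$, which gives (2.4). Step 2 makes two calls and Step 3 makes $2l$, which gives (2.5). $\square$

## 3 Nonconvex problems

In this section an $\varepsilon$-solution is a point with $\|Pg(x)\|\le\varepsilon$ and $h(x)\le\varepsilon$. The problem class is the following.

**Assumptions N.**

- N1. The constraints satisfy (2.1).
- N2. $f$ is twice continuously differentiable, $\|\nabla^2f\|\le1$ on $\mathbb R^n$, and $f(0)-\inf f\le1$.

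We first give a construction that is used again in Section 4. Call $F\in C^\infty(\mathbb R^N)$ *gated with widths* $\delta_1,\dots,\delta_N>0$ if the following holds for each $j$: whenever $|\bar z_j|\le\delta_j$ and $\bar z_{j+1}=\dots=\bar z_N=0$,

$$F(z)=F(z_1,\dots,z_j,0,\dots,0)\quad\text{for all $z$ near $\bar z$}. \tag{3.1}$$

Fix such an $F$, numbers $\mu\ge0$ and $\gamma\in(0,1]$, and an integer $T\ge1$. Put $D=T+1$. The variables are $\xi_{j,i}$ for $1\le j\le N$ and $0\le i\le D$, together with *spare* variables $\xi_l$ for $0\le l\le D$. We call $z_j=\xi_{j,0}$ the $j$th *head*. Define a matrix $B$ by

$$\begin{aligned}
(B\xi)_{j,1}&=\xi_{j,1}-\gamma\sigma\xi_{j,0},\\
(B\xi)_{j,i}&=\xi_{j,i}-\sigma\xi_{j,i-1}\qquad(2\le i\le D),\\
(B\xi)_l&=\xi_l,
\end{aligned}$$

and let

$$f(\xi)=\frac\mu2\|\xi\|^2+F(z),\qquad c(\xi)=c_0+\frac{B\xi}{1-\sigma}, \tag{3.2}$$

where $c_0$ is the coordinate vector of spare row $0$.

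The matrix $B$ differs from a matrix with orthonormal rows by a matrix of norm at most $\sigma$. Its singular values therefore lie in $[1-\sigma,1+\sigma]$, and (2.1) holds. Its null space is spanned by $N$ orthogonal vectors. The $j$th has the entries $1,\gamma\sigma,\dots,\gamma\sigma^D$ in the positions $\xi_{j,0},\dots,\xi_{j,D}$, and its squared norm is

$$\omega=1+\gamma^2\sum_{i=1}^D\sigma^{2i}\le1+\frac{\gamma^2}{1-\sigma^2}. \tag{3.3}$$

A *copy* of (3.2) is a problem with objective $f(U^Tx)$ and constraints $Vc(U^Tx)$, where $U$ and $V$ are orthogonal. The heads of a point $x$ are those of $\xi=U^Tx$. For any run of a method, put

$$H_j=\max_{k\ge j}h_k.$$

The next lemma does not assume (2.2).

**Lemma 3.1.** Suppose that, on every copy of (3.2), a method stops within $T$ calls and returns a point with $z_N\ne0$. Then on some copy it makes at least $N$ derivative calls, and its number of products is at least

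$$\frac2{\ln(1/\sigma)}\sum_{j=1}^{N-1}\ln_+\frac{\sigma\gamma\delta_j}{H_j}. \tag{3.4}$$

**Proof.** We fix the columns of $U$ and $V$ while the method runs. A variable or a row is *open* once its column of $U$ or $V$ has been fixed. Unless specified otherwise, a new column is any unit vector orthogonal to the earlier columns of the same matrix. Initially spare variable $0$ and spare row $0$ are open, which fixes the constraint value at the origin.

Suppose the method submits a vector of $\mathbb R^n$ or $\mathbb R^m$ outside the span of the fixed columns of $U$ or $V$, respectively. We then open a new spare variable together with its row. For the column in the space of the submitted vector, we take the normalized component of that vector orthogonal to the span. The output is treated in the same way, and there are enough spare variables for this. Consequently the coordinates of a submitted vector in (3.2) do not depend on the remaining columns, and they vanish in all positions that are not open.

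For each $j$, arrange variables and rows in the path

$$\xi_{j,0},\ \text{row }(j,1),\ \xi_{j,1},\ \text{row }(j,2),\ \xi_{j,2},\ \dots$$

The open elements of each path will form an initial segment. We answer the calls as follows.

(a) At a value call we return $f(\xi)$, which is already determined.

(b) At a product we open the next element of every path whose head is open. The matrices $B$ and $B^T$ connect only neighbors in a path, or a spare variable and its row. So the result is supported on open positions and is determined.

(c) At a derivative call, let the open heads be $z_1,\dots,z_j$. If $j=N$, or if $j\ge1$ and $|z_j|\le\delta_j$, we open nothing. Otherwise we open $z_{j+1}$, whose value at the submitted point is zero. In both cases, by (3.1), the objective near that point is $\frac\mu2\|x\|^2$ plus a function of the open heads. All its derivatives are therefore determined.

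The answers are correct for every completion of $U$ and $V$. Hence the method stops within $T$ calls, and we fix any completion. The output has $z_N\ne0$, so all heads have been opened. Let $k_j$ be the index of the derivative call that opens $z_{j+1}$. Then $0=k_0<k_1<\dots<k_{N-1}$, and thus $k_j\ge j$.

For $1\le j<N$, let $m_j$ be the number of products between the derivative calls $k_{j-1}$ and $k_j$. Put $i=\lfloor m_j/2\rfloor+1\le D$. At call $k_j$ we have $|z_j|>\delta_j$, while $\xi_{j,i}$ is not open and hence is zero. Telescoping gives

$$\sum_{l=1}^i\sigma^{i-l}(B\xi)_{j,l}=\xi_{j,i}-\gamma\sigma^iz_j=-\gamma\sigma^iz_j.$$

By the Cauchy–Schwarz inequality,

$$\gamma\sigma^{m_j/2+1}\delta_j<\frac{1-\sigma}{\sqrt{1-\sigma^2}}\,h_{k_j}\le H_j.$$

Thus $m_j\ge2\ln_+(\sigma\gamma\delta_j/H_j)/\ln(1/\sigma)$. The numbers $m_j$ count disjoint sets of products, so (3.4) follows. $\square$

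We apply this to the function of Carmon et al. [2],

$$\bar F(z)=-\Psi(1)\Phi(z_1)+\sum_{i=2}^N\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].$$

Here $\Psi(a)=0$ for $a\le\frac12$, $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>\frac12$, and $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-b^2/2}\,db$. This function is $C^\infty$, and Lemmas 2 and 3 of [2] give three properties:

- $\bar F(0)-\inf\bar F\le12N$;
- $\nabla\bar F$ and $\nabla^2\bar F$ are Lipschitz, with absolute constants $L_1$ and $L_2$;
- $\|\nabla\bar F(z)\|>1$ whenever $z_N=0$.

If $|z_i|<\frac12$ for all $i\ge j$, the terms with $i>j$ vanish. So $\bar F$ is gated with widths $\frac14$.

**Lemma 3.2.** Let $\varepsilon$ be small and $N=\lfloor(48L_1\varepsilon^2)^{-1}\rfloor$. Every method that solves the class of Assumptions N makes, on some problem of the class, at least $N$ derivative calls and at least

$$\frac2{\ln(1/\sigma)}\sum_{j=1}^{N-1}\ln\frac1{H_j}-O(N\ln N)$$

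products. The implied constant depends only on $\chi$.

**Proof.** Let $T$ bound the number of calls. In (3.2) take $\mu=0$, $\gamma^2=1-\sigma^2$ and

$$F(z)=\frac{\lambda^2}{L_1}\bar F(z/\lambda),\qquad\lambda=2L_1\varepsilon.$$

Every copy satisfies Assumptions N, and $F$ is gated with widths $\lambda/4$. By (3.3), $\omega\le2$. If $z_N=0$, then $\|Pg\|=\|\nabla F(z)\|/\sqrt\omega>\varepsilon$. Hence Lemma 3.1 applies, and $\ln(\sigma\gamma\lambda/4)\ge-O(\ln N)$. $\square$

**Theorem 3.1.** Consider the class of Assumptions N with $\eta_k\equiv t$. If $t=1$, then $T(\varepsilon)=\Theta(\varepsilon^{-2})$. If $0<t<1$, then for all sufficiently small $\varepsilon$,

$$C_1\frac{\ln t}{\ln\sigma}\,\varepsilon^{-4}\le T(\varepsilon)\le C_2\frac{\ln t}{\ln\sigma}\,\varepsilon^{-4},$$

where $C_1,C_2>0$ are absolute constants.

**Proof.** The test gives $H_j\le t^j$, so the lower bounds follow from Lemma 3.2.

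For the upper bounds, run Algorithm B with (2.3a), $N=1+\lceil64\varepsilon^{-2}\rceil$ and $\tau_k=\varepsilon t^k/8$. It obeys (2.2). Let $\bar x_k$ be the projection of $x_k$ onto the feasible set. For $k\ge1$ we have $\|x_k-\bar x_k\|\le\varepsilon/8$ and $\bar x_{k+1}=\bar x_k-Pg_k$. Therefore

$$f(\bar x_{k+1})-f(\bar x_k)\le-\frac12\|Pg_k\|^2+\frac\varepsilon8\|Pg_k\|\le-\frac14\|Pg_k\|^2+\frac{\varepsilon^2}{64}.$$

Assumption N2 implies $\|g_0\|\le\sqrt2$. Since $\bar x_1=\bar x_0$ has norm at most $1$, we get $f(\bar x_1)-\inf f\le3$. Summing,

$$\sum_{k=1}^{N-1}\|Pg_k\|^2\le12+(N-1)\frac{\varepsilon^2}{16}\le(N-1)\frac{\varepsilon^2}4.$$

Moreover $\|Pg_k\|\le\|d_k\|\le\|Pg_k\|+\varepsilon/4$ for $k\ge1$. So the mean of $\|d_1\|,\dots,\|d_{N-1}\|$ is at most $3\varepsilon/4$, and the point $x_k$ with the smallest of these steps is an $\varepsilon$-solution.

By (2.4), $\|\tilde c_k\|\le3\varepsilon/8+\chi\|d_{k-1}\|$ for $k\ge2$, while $\tilde c_0$ and $\tilde c_1$ are $O(1)$. Hence $\sum_k\|\tilde c_k\|=O(N\varepsilon)$. Since

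$$\ln_+\frac{2\|\tilde c_k\|}{\tau_{k+1}}\le(k+1)\ln\frac1t+\frac{16\|\tilde c_k\|}\varepsilon,$$

the bound (2.5) is at most $N^2\ln t/\ln\sigma+O(N)$. $\square$

**Remark 2.** A Lipschitz Hessian does not remove the loss. Take $F(z)=\lambda^3\bar F(z/\lambda)/L_2$ with $\lambda^2=2L_2\varepsilon$ and $N=\lfloor L_2/(12\lambda^3)\rfloor$. For small $\varepsilon$, Assumptions N hold and $\nabla^2f$ is $1$-Lipschitz. The same proof gives $\Omega(\varepsilon^{-3})$ products for every $t\in(0,1)$.

**Remark 3.** In this class the loss comes from driving the violation far below $\varepsilon$. It disappears if (2.2) is relaxed to

$$h_{k+1}\le\max\{t\,h_k,\ \varepsilon\}, \tag{3.5}$$

because the run with $\tau_k=\varepsilon/8$ obeys (3.5). We show next that this remedy is not enough for strongly convex problems.

## 4 Strongly convex problems

In this section an $\varepsilon$-solution is a point within distance $\varepsilon$ of the solution $x^*$.

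**Assumptions S.**

- S1. The constraints satisfy (2.1).
- S2. $f$ is twice continuously differentiable and $\kappa^{-1}I\preceq\nabla^2f\preceq I$ on $\mathbb R^n$, where $\kappa>1$.
- S3. $\|g(0)\|\le1$.

We put

$$s=\kappa^{-1/2},\qquad\mu=s^2,\qquad\ell=1-\mu,\qquad\rho=1-s,\qquad K=\frac{\ln\varepsilon}{\ln\rho}.$$

Implied constants in the lemmas depend only on $\kappa$ and $\chi$.

Drori and Taylor [4] proved that $\rho$ is the best possible rate per gradient for unconstrained problems. We need a gated function with essentially this rate. Like theirs, it is defined by maximizing a concave quadratic over a polytope.

**Lemma 4.1.** Let $N\ge2s/\rho$, $\beta=\rho-s/N$ and $1\le\omega\le1+1/N$. There is a gated function $F$ with widths $\delta_j=\beta^{j-1}/(4N)$ such that $0\preceq\nabla^2F\preceq\ell I$, $\|\nabla F(0)\|=1$, and the minimizer $z^*$ of $\frac{\mu\omega}2\|z\|^2+F(z)$ satisfies $|z_N^*|\ge\beta^N$.

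**Proof.** For $\varphi\in\prod_{j=1}^N[0,\beta^j]$, put $\varphi_0=1$ and $\pi_j=\varphi_{j-1}-\varphi_j$. Define

$$G(z)=\max_\varphi\sum_{j=1}^N\Big[\pi_jz_j-\frac{\pi_j^2}{2\ell}-\Big(\frac1\ell+\frac1N\Big)\beta^{j-1}\varphi_j\Big]. \tag{4.1}$$

The map $\varphi\mapsto\pi$ is affine and injective, so $G$ is the conjugate of a $(1/\ell)$-strongly convex function of $\pi$. Thus $G$ is convex, its gradient is $\ell$-Lipschitz, and $\nabla G(z)$ is the maximizing $\pi$. With the convention $z_{N+1}=\pi_{N+1}=0$, the derivative of the sum in (4.1) with respect to $\varphi_j$ is

$$\Delta_j=z_{j+1}-z_j+\frac{\pi_j-\pi_{j+1}}\ell-\Big(\frac1\ell+\frac1N\Big)\beta^{j-1}.$$

Suppose that $|z_i|\le2\delta_i$ for all $i\ge j$. Maximize over the face $\varphi_j=\dots=\varphi_N=0$. For $i\ge j$ we then have $\pi_{i+1}=0$ and $\pi_i\le\beta^{i-1}$, so

$$\Delta_i\le4\delta_i-\beta^{i-1}/N=0.$$

By concavity, the maximizer on this face is a global maximizer. Hence $G$ does not depend on $z_{j+1},\dots,z_N$ on this set of $z$. For $j=1$ we obtain $G(z)=z_1-1/(2\ell)$ near the origin.

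Next consider the vertex $\varphi_j=\beta^j$, where $\pi_j=(1-\beta)\beta^{j-1}$, and put $z^*=-\pi/(\mu\omega)$. We have

$$\pi_j-\pi_{j+1}\ge(1-\beta)^2\beta^{j-1},\qquad(1-\beta)^2=\mu\Big(1+\frac1N\Big)^2,\qquad\frac1{\mu\omega}+\frac1\ell\ge\frac1{\mu\ell\omega}.$$

At $z^*$ these relations give

$$\Delta_j\ge\beta^{j-1}\Big[\frac{1+1/N}\ell-\frac1\ell-\frac1N\Big]>0.$$

So this vertex is the maximizer for all $z$ near $z^*$, and $\nabla G=-\mu\omega z^*$ there.

Let $F$ be the convolution of $G$ with a smooth probability density supported in a ball about the origin of radius less than $\delta_N$. Then $F$ is gated with widths $\delta_j$, and $0\preceq\nabla^2F\preceq\ell I$. If the radius is small enough, the gradients at $0$ and $z^*$ are unchanged. Thus $z^*$ is the required minimizer, and $|z_N^*|\ge\beta^{N-1}/s\ge\beta^N$. $\square$

**Lemma 4.2.** For small $\varepsilon$ there is an integer $N=K+O(1)$ with the following property. Every method that solves the class of Assumptions S makes, on some problem of the class, at least $N$ derivative calls and at least

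$$\frac2{\ln(1/\sigma)}\sum_{j=1}^{N-1}\ln\frac{\rho^j}{H_j}-O(N\ln N) \tag{4.2}$$

products.

**Proof.** Let $N$ be the largest integer with $e^{-2s/\rho}\rho^N>\varepsilon$. For small $\varepsilon$ we have $N\ge2s/\rho$. Since $1-a\ge e^{-2a}$ on $[0,\frac12]$,

$$\beta^j\ge e^{-2s/\rho}\rho^j\qquad(0\le j\le N).$$

Let $T$ bound the number of calls. In (3.2) take $\gamma^2=(1-\sigma^2)/N$, so that $\omega\le1+1/N$ by (3.3), and take $F$ from Lemma 4.1. Every copy satisfies Assumptions S.

On the feasible set the objective equals $\frac{\mu\omega}2\|z\|^2+F(z)$ plus a constant. Hence the last head of the solution has modulus at least $\beta^N>\varepsilon$, and every $\varepsilon$-solution has $z_N\ne0$. Finally, $\sigma\gamma\delta_j$ is at least a positive constant times $N^{-3/2}\rho^j$. Lemma 3.1 now gives (4.2). $\square$

For the upper bound we must keep the rate $\rho$ exactly, although the gradients are evaluated at infeasible points. We start from the usual inequality for the triple momentum method (see [7, 14, 15]) and split it between the null space of $A^T$ and the range of $A$. The second part has a negative term, which also controls the work in Step 3.

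**Lemma 4.3.** Suppose Assumptions S hold. Run Algorithm B with (2.3b) and $\tau_k=\theta_k/\sqrt N$, where $0<\theta_k\le\rho^k$. Then $\|x_N-x^*\|=O(\rho^N)$, and the number of calls is at most

$$\frac2{\ln(1/\sigma)}\sum_{k=1}^N\ln\frac{\rho^k}{\theta_k}+O(N). \tag{4.3}$$

**Proof.** The feasible point nearest the origin has norm at most $1$, and its gradient has norm at most $2$. So $\|x^*\|\le1+2\kappa$. Put $g^*=g(x^*)$, and note that $Pg^*=0$. The function

$$\psi(x)=f(x)-f(x^*)-(g^*)^T(x-x^*)-\frac\mu2\|x-x^*\|^2$$

is convex with an $\ell$-Lipschitz gradient. Hence, by [9, Theorem 2.1.5],

$$\psi(x)\ge\psi(x')+\nabla\psi(x')^T(x-x')+\frac1{2\ell}\|\nabla\psi(x)-\nabla\psi(x')\|^2.$$

Define

$$e_k=x_k-x^*,\qquad p_k=g_k-g^*-\mu e_k,\qquad y_k=\ell e_k-p_k,\qquad q_k=\ell\psi(x_k)-\tfrac12\|p_k\|^2.$$

Applying the inequality to the pairs $(x_k,x^*)$, $(x^*,x_k)$ and $(x_{k-1},x_k)$ gives

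$$0\le q_k\le p_k^Ty_k,\qquad q_k-q_{k-1}\le p_k^T(y_k-y_{k-1}).$$

Thus $q_k-\rho^2q_{k-1}\le p_k^T(y_k-\rho^2y_{k-1})$, and for $0\le M<N$,

$$-q_0\le\sum_{k=1}^M\rho^{-2k}p_k^T(y_k-\rho^2y_{k-1}). \tag{4.4}$$

For the null space part, put $\zeta_k=P(\ell e_k-\rho^2y_{k-1})$ for $k\ge1$. Since $\ell=\rho(2-\rho)$ and $Py_k=P(e_k-g_k)$,

$$\begin{aligned}
\rho^{-1}\zeta_{k+1}&=P\big[(2-\rho)e_{k+1}-\rho e_k+\rho g_k\big],\\
\zeta_k-2Pp_k&=P\big[(1+\mu)e_k-\rho^2e_{k-1}-2g_k+\rho^2g_{k-1}\big].
\end{aligned}$$

The right-hand sides are equal, by $Pd_k=P\hat u_k$, (2.3b) and the identity $1+\mu+\rho=2-\rho+\rho^2$. Therefore

$$p_k^TP(y_k-\rho^2y_{k-1})=p_k^T\zeta_k-\|Pp_k\|^2=\tfrac14\big(\|\zeta_k\|^2-\rho^{-2}\|\zeta_{k+1}\|^2\big). \tag{4.5}$$

For the range part, put $a_k=\rho^{-k}\|Qp_k\|$ and $b_k=\rho^{-k}h_k$. Then $\sum_{k=0}^Nb_k^2\le2$. Using $\|Qe_k\|\le h_k$, we get

$$\rho^{-2k}p_k^TQ(y_k-\rho^2y_{k-1})\le-a_k^2+\rho a_ka_{k-1}+a_k(b_k+b_{k-1}). \tag{4.6}$$

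Let $X=(\sum_{k=0}^Ma_k^2)^{1/2}$. The sum of (4.6) over $1\le k\le M$ is at most $a_0^2-sX^2+3X$. Substituting this and (4.5) into (4.4) yields

$$\frac{\|\zeta_{M+1}\|^2}{4\rho^{2M+2}}+sX^2-3X\le q_0+a_0^2+\frac{\|\zeta_1\|^2}{4\rho^2}.$$

The right-hand side is $O(1)$, because $x^*$ and $x_1$ are bounded. It follows that

$$\|\zeta_k\|=O(\rho^k)\quad(1\le k\le N),\qquad\sum_{k=0}^{N-1}a_k^2=O(1). \tag{4.7}$$

Assumption S2 gives $\|y_k\|\le\ell\|e_k\|$. By the definition of $\zeta_k$,

$$\|e_k\|\le\rho^2\|e_{k-1}\|+\|\zeta_k\|/\ell+h_k.$$

Together with (4.7), this proves $\|e_k\|=O(\rho^k)$ for $k\le N$.

It remains to count the calls. For $k\ge2$, the vector $\hat u_k-\hat u_{k-1}$ is a fixed linear combination of $d_{k-1}$, $d_{k-2}$, $g_k-g_{k-1}$ and $g_{k-1}-g_{k-2}$. Also

$$A^Td_i=c_{i+1}-c_i,\qquad A^T(g_i-g^*)=A^TQp_i+\mu c_i.$$

So (2.4) gives

$$\rho^{-k}\|\tilde c_k\|=O\Big(\sum_{i=k-2}^k(a_i+b_i)\Big)\qquad(k\ge2).$$

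The vectors $\tilde c_0$ and $\tilde c_1$ are $O(1)$. By (4.7) and the Cauchy–Schwarz inequality, $\sum_{k<N}\rho^{-k}\|\tilde c_k\|=O(\sqrt N)$. Finally,

$$\ln_+\frac{2\|\tilde c_k\|}{\tau_{k+1}}\le\ln\frac{\rho^{k+1}}{\theta_{k+1}}+\frac{2\sqrt N\,\|\tilde c_k\|}{\rho^{k+1}},$$

and (4.3) follows from (2.5). $\square$

The sums in (4.2) and (4.3) have the same form, which leads to the main result.

**Theorem 4.1.** Consider the class of Assumptions S, and let $\varepsilon\to0$ with the other parameters fixed.

(i) If $\eta_k\equiv t\ge\rho$, then $T(\varepsilon)=\Theta(K)$.

(ii) If $\eta_k\equiv t\in(0,\rho)$, then

$$T(\varepsilon)=\frac{\ln(\rho/t)}{\ln(1/\sigma)}\,K^2+O(K\ln K).$$

(iii) If (2.2) is replaced by the relaxed test (3.5) with $t\in[0,\rho)$, then

$$T(\varepsilon)=\Big(1-\frac{\ln\rho}{\ln t}\Big)\frac{\ln\rho}{\ln\sigma}\,K^2+O(K\ln K),$$

where the first factor is $1$ for $t=0$.

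(iv) If $\eta_k=\rho\nu^k$ with $\nu\in(0,1)$, then

$$T(\varepsilon)=\frac{\ln\nu}{3\ln\sigma}\,K^3+O(K^2).$$

In (ii)–(iv) the lower bounds hold for the number of products alone. All the upper bounds are attained with $K+O(1)$ gradients, without function values or higher derivatives.

**Proof.** In Lemma 4.3, take the smallest $N$ for which both $\rho^N$ and the error bound are at most $\varepsilon$. Then $N=K+O(1)$.

For (i), choose $\theta_k=\rho^k$. Algorithm B obeys (2.2) and makes $O(K)$ calls. Lemma 4.2 shows that $K-O(1)$ derivative calls are necessary.

For (ii) and (iv), put $\theta_k=\eta_0\cdots\eta_{k-1}\le\rho^k$. Algorithm B obeys (2.2), and every method that obeys (2.2) has $H_j\le\theta_j$. In these two cases,

$$\sum_{k=1}^N\ln\frac{\rho^k}{\theta_k}=\frac{N(N+1)}2\ln\frac\rho t\qquad\text{and}\qquad\sum_{k=1}^N\ln\frac{\rho^k}{\theta_k}=\frac{N^3-N}6\ln\frac1\nu,$$

respectively. The claims follow from (4.2) and (4.3).

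For (iii), every method that obeys (3.5) has $H_j\le\max\{t^j,\varepsilon\}$. Algorithm B obeys (3.5) with $\theta_k=\max\{t^k,\rho^N\}$, and $\rho^N=\Theta(\varepsilon)$. Up to $O(K)$, both resulting sums equal

$$\sum_{1\le k\le K}\min\Big\{k\ln\frac\rho t,\ (K-k)\ln\frac1\rho\Big\}=\frac{K^2}2\Big(1-\frac{\ln\rho}{\ln t}\Big)\ln\frac1\rho+O(K).$$

Multiplying by $2/\ln(1/\sigma)$ completes the proof. $\square$

## 5 Consequences for the secant methods

The algorithms of [17] use a line search and evaluate a second gradient, at $x_k+u_k$, for the secant update. Lemmas 3.2 and 4.2 allow for both features. In this section $k$ counts iterations. We consider any method in the sense of Section 2 with the following properties, for fixed $C>0$, $t\in(0,1)$ and $\bar\alpha\in(0,1]$.

- C1. Iteration $k$ makes at most two derivative calls, at $x_k$ and at $x_k+u_k$, where $\|A^Tu_k\|\le Ch(x_k)$.
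- C2. The step $d_k$ satisfies (1.3) with $\eta_k\le t$, and $h(x_{k+1})\le h(x_k+\alpha_kd_k)$ for some $\alpha_k\in[\bar\alpha,1]$.

The secant update, the multipliers, the filter and the linear solver are arbitrary. Condition C2 admits second order corrections that do not increase the violation. It does not cover restoration steps that fail to give the stated decrease.

**Theorem 5.1.** Suppose a method satisfies C1 and C2 and solves the class in question. Put $\bar t=1-\bar\alpha(1-t)$. As $\varepsilon\to0$, its worst-case number of products is at least:

(i) $\Omega(\varepsilon^{-4})$ under Assumptions N;

(ii) $\dfrac{\ln(\rho^2/\bar t)}{2\ln(1/\sigma)}K^2-O(K\ln K)$ under Assumptions S, if $\bar t<\rho^2$;

(iii) $\Omega(K^3)$ under Assumptions S, if $\bar\alpha=1$, $\eta_k\le C\|d_k\|$ and $\|d_k\|\le C\nu^k$ on the whole class, for a fixed $\nu\in(0,1)$.

**Proof.** Since $c$ is affine, C2 gives $h(x_{k+1})\le\bar t\,h(x_k)$. A derivative call with index at least $j$ belongs to an iteration $k\ge\lfloor j/2\rfloor$. So C1 gives

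$$H_j\le(1+C)\,h(x_{\lfloor j/2\rfloor})\le(1+C)\,\bar t^{\,(j-1)/2}.$$

Lemmas 3.2 and 4.2 now give (i) and (ii). In case (iii), $h(x_k)\le C^{2k}\nu^{k(k-1)/2}$. Hence $\ln(1/H_j)\ge\frac18j^2\ln(1/\nu)-O(j)$, and Lemma 4.2 gives the cubic bound. $\square$

If $\kappa\ge(1+1/\gamma_h)^2$, then

$$\rho^2\ge\frac1{(1+\gamma_h)^2}\ge\frac{1-\gamma_h}{1+\gamma_h}.$$

For such $\kappa$ and unit steps, every $t$ allowed by (1.2) falls under Theorem 5.1(ii). With the value $\gamma_h=0.01$ used in the experiments of [17], this happens for all $\kappa\ge10201$. The rule $\eta_k=O(\|d_k\|)$ in part (iii) is the one chosen in Lemma 4.1 of [17].

These bounds do not contradict superlinear convergence on a fixed problem. The hard problems depend on $\varepsilon$ and on the method, their dimension grows as $\varepsilon\to0$, and Assumptions S put no bound on third derivatives. The lower bounds hold for any class of nonlinearly constrained problems that contains the classes above, whereas the upper bounds are proved only for affine constraints. Randomized methods are not covered. Neither is the method of [1], which can accept steps that do not reduce the violation. For strongly convex problems, Theorem 4.1 shows that a method can keep logarithmic complexity only if it lets the violation fall as slowly as the optimal rate $1-\kappa^{-1/2}$ per gradient.
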